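# From a quasi-uniform archive to the *B*-Pareto front: a tight runtime bound for two objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-objective evolutionary algorithm of Chen, Zou and Xie keeps an archive of $N$ solutions and accepts a gain in diversity only together with a gain in convergence. This paper asks what that coupling costs. We consider bi-objective problems with a smooth front and a power-law distribution of fitness near it, a class that contains ZDT1, and mutation densities bounded above and below. The archive starts close to the front, with both ends represented and all gaps within 25% of their mean. For large $N$ and $1/N\le\varepsilon\le10^{-3}$, we determine how long it takes for the minimum distance to come within a factor $1-\varepsilon$ of that of a *B*-Pareto front. In the worst case over such starts, it takes $\varepsilon^{-\Theta(N^2)}$ generations, with probability arbitrarily close to one. On a subclass that still contains ZDT1, replacing the fitness comparison by a fixed tolerance makes the time polynomial.

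*Keywords:* Multi-objective optimization; Evolutionary algorithm; Runtime analysis; Diversity; Archiving

## 1. Introduction

The archive of a multi-objective evolutionary algorithm (MOEA) has two tasks: to approach the Pareto front and to spread along it. Laumanns et al. [7] obtained guarantees for both from $\epsilon$-dominance, and Hájek et al. [4] maintained diversity through nearest-neighbour distances. Li et al. [8] survey the limit properties known for such archives.

Chen, Zou and Xie [3] took as their goal the *B*-Pareto front, an $N$-point representation with the largest minimum distance subject to a covering condition. In their archive, a non-dominated candidate replaces a member if it is both closer to the front and farther from the other members. They stated an almost sure convergence theorem, gave no rate, and named runtime analysis as future work.

Runtime results exist for other selection rules. Chen and Zou [2] gave polynomial bounds for a $(\mu+1)$ MOEA with a different update strategy and a different target, including one simple continuous problem. Alghouass et al. [1] proved that a steady-state SPEA2 spreads optimally on the discrete OneMinMax problem in polynomial time, whereas a steady-state NSGA-II needs superpolynomial time from a particular nearly uniform population. Related work is reviewed in [11, Section 2.4]. On OneMinMax every solution is Pareto optimal, so convergence and diversity do not compete.

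This paper asks how long an archive takes to become uniform when every move must also bring it closer to the front. We answer the question for the last stage of a run, which begins with a *quasi-uniform* archive, on a class of smooth bi-objective problems containing ZDT1. For large $N$ and $1/N\le\varepsilon\le10^{-3}$, the worst-case time to relative accuracy $\varepsilon$ is
$$\exp\big(\Theta(N^2\log(1/\varepsilon))\big).$$
Guessing the whole archive at random takes only $\exp(O(N\log N))$ trials. We know of no earlier runtime bound for this algorithm, nor of matching bounds on the time a real-coded MOEA needs to equalize its spacing.

The lower bound combines two effects. Successive occupants of an archive position set fitness records, and records are logarithmically rare, as in Rényi's classical theory [10]. Meanwhile, a replacement only averages two adjacent gaps, and averaging on a path is slow.

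Olshevsky and Tsitsiklis [9] proved that averaging on a path needs $\Omega(N^2\log(1/\varepsilon))$ rounds for fixed differentiable update maps. Their theorem does not apply here, because the order of the updates depends on the state. We prove a bound of $\Omega(N^3\log(1/\varepsilon))$ single updates by an argument that is indifferent to this order. Bounding displacement by dissipated energy is an idea familiar from Kohn and Otto [6]. The upper bound uses additive drift [5], with a potential that combines uneven spacing and excess precision.

Section 2 describes the problems and the algorithm. Section 3 proves the bounds and compares them with other ways of selecting. Sections 4 and 5 discuss the scope of the results and conclude. Two technical proofs are in the appendices.

## 2. Problems, representations and the algorithm

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the problem, the density bounds in (A3) and the exponent $b$ below. We write $X\asymp Y$ for $cY\le X\le CY$. The archive size $N$ is always assumed sufficiently large.

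### 2.1. The problems and the fitness function

We minimize a continuous map $F=(f_1,f_2)$ on a box $S_x\subset\mathbb R^n$.

**(A1)** The range of $f_1$ is $[0,1]$. The Pareto front is the graph of a strictly decreasing function $h$ on $[0,1]$, and it is a $C^3$ arc when parametrized by arc length. Its length is $L$.

Let $H=h^{-1}$, extended by $H(y_2)=0$ for $y_2>h(0)$. For $F(x)=(y_1,y_2)$, the fitness function of [3, Definition 10], with $M_1=0$, is
$$d(x)=\big(y_2-h(y_1)\big)+\big(y_1-H(y_2)\big).$$
It can be written as $d=\beta-\alpha$, where
$$\beta(x)=y_1+h(0)-h(y_1),\qquad \alpha(x)=H(y_2)+h(0)-y_2 .$$
The range of $\beta$ is $[0,\Lambda]$ with $\Lambda=1+h(0)-h(1)$.

**(A2)** There are $a>0$, $k\ge0$ and $r_0>0$ such that the image under $(\beta,d)$ of Lebesgue measure on $\{d<r_0\}$ has a density $\asymp\beta^kd^{\,a-1}$ on $(0,\Lambda)\times(0,r_0)$.

**Example 1** (*ZDT1* [12]). Let $n\ge2$, $S_x=[0,1]^n$, $z=\frac9{n-1}\sum_{i\ge2}x_i$ and
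$$F(x)=\big(x_1,\ 1+z-\sqrt{x_1(1+z)}\big).$$
The front is an arc of the parabola $y_1=(1-y_2)^2$, so (A1) holds. For fixed $x_1$ we have $\partial y_2/\partial z\in[\frac12,1]$ and $\partial d/\partial y_2\in[1,3]$, and $d=0$ at $z=0$. Near zero, $z$ has density proportional to $z^{n-2}$. Finally, $\beta=x_1+\sqrt{x_1}$ has density $\asymp\beta$. Hence (A2) holds with $a=n-1$ and $k=1$. □

### 2.2. *B*-Pareto fronts and quasi-uniform archives

**Definition 1** ([3]). A vector $y$ *weakly $\delta$-ball dominates* $y'$ if some point within distance $\delta$ of $y$ weakly dominates $y'$. Consider an $N$-point subset of the front with minimum distance $\delta$. It is an *approximate B-Pareto front* if, after deletion of some point of a closest pair, each feasible vector is weakly $\delta$-ball dominated by a remaining point. A *B-Pareto front* is such a set with maximal $\delta$. We denote the supremum of $\delta$ by $\delta_N$.

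Put $\nu=N-1$ and $\ell=L/\nu$. The *foot* of $x$ is the front point $(f_1(x),h(f_1(x)))$, which lies within $d(x)$ of $F(x)$. The *position* $u(x)\in[0,\nu]$ is the arc length from the left end of the front to the foot, divided by $\ell$. Since $\beta$ is the length of the same arc in the 1-norm, $du/d\beta\asymp N$.

For an archive $x_0,\dots,x_\nu$ ordered by position, write $d_i,\alpha_i,\beta_i$ for the values at $x_i$. Set $u_0=0$, $u_\nu=\nu$, and $u_i=u(x_i)$ for the *interior* indices $0<i<\nu$. The *gaps*, their deviations and their differences are
$$g_j=u_j-u_{j-1},\qquad e_j=g_j-1,\qquad \Delta_i=e_{i+1}-e_i .$$
Note that $\sum_{j=1}^\nu e_j=0$. Fix $b\ge\max\{4,6/a\}$ and put $\eta=N^{-b}$.

**Definition 2.** An archive is *admissible* if all $g_j\in[0.7,1.3]$, all $d_i\in(0,\eta]$, $\beta_0\le\eta$ and $\alpha_\nu\ge\Lambda-\eta$. It is *quasi-uniform* if, in addition, all $g_j\in[\frac34,\frac54]$, and $\beta_0$ and all $d_i$ are at least $\exp(-N)$. A quasi-uniform archive is *tilted* if $g_1\le\dots\le g_\nu$ and $\|e\|_1\ge\nu/10$.

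For example, the gaps of a tilted archive may increase linearly from $0.775$ to $1.225$.

**Lemma 1.** *Any $N$ points of the front that include both ends and have gaps in $[\frac34,\frac54]$ form an approximate B-Pareto front. Moreover, $\delta_N=\ell(1+O(N^{-2}))$.*

**Proof.** Let $\delta$ be the minimum distance, and delete a non-extreme point of a closest pair. Consecutive remaining points $p,q$ bound an arc of length at most $(\frac83+o(1))\delta$. On this arc the unit tangent is $(\cos\vartheta,-\sin\vartheta)+o(1)$ for some $\vartheta\in[0,\pi/2]$.

Suppose a point $y$ of the arc is weakly $\delta$-ball dominated by neither $p$ nor $q$. Then $p_2-y_2>\delta$ and $q_1-y_1>\delta$, so the length of the arc is at least
$$\frac{\delta}{\sin\vartheta+o(1)}+\frac{\delta}{\cos\vartheta+o(1)}\ge(2\sqrt2-o(1))\,\delta ,$$
a contradiction. Every feasible vector is weakly dominated by a front point, so the first claim follows.

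Equal gaps give $\delta_N\ge\ell-O(\ell^3)$. Among any $N$ front points, two are within arc length $\ell$, so $\delta_N\le\ell$. □

### 2.3. Description of the MOEA

For an archive $\mathcal A$, let $D(\mathcal A)$ be its mean fitness and $DIV(\mathcal A)$ the minimum distance between its objective vectors. In each generation, the algorithm of [3] mutates a population to obtain $N$ candidates. Those not dominated by another candidate are offered to the archive in turn under S1 and S2. Then S3 is applied.

- **S1.** A candidate that dominates a member replaces one such member.
- **S2.** A candidate $x'$ dominated by no member replaces a member $x$ if $d(x')<d(x)$ and it passes the *distance test*
$$\min_{y\in F(\mathcal A\setminus\{x\})}\|F(x')-y\|_2>\min_{y\in F(\mathcal A\setminus\{x\})}\|F(x)-y\|_2 .$$
- **S3.** With a fixed probability, all members are mutated to form $\mathcal A'$. It replaces $\mathcal A$ if $D(\mathcal A')<D(\mathcal A)$ and $DIV(\mathcal A')>DIV(\mathcal A)$.

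Infeasible proposals are discarded. Tie-breaking and the population update are arbitrary.

**(A3)** Given the past, the $N$ candidates are independent and have densities $\asymp1$ on $S_x$. The same holds for the mutants in S3.

By compactness, (A3) holds for independent mutations with a continuous positive density, as assumed in [3]. Assumptions (A1)–(A3) are in force from now on.

Let $\mathcal A^{(t)}$ be the archive after $t$ generations, and define
$$T_\varepsilon=\min\{t:\ DIV(\mathcal A^{(t)})\ge(1-\varepsilon)\delta_N\}.$$
For admissible archives, Lemma 1 gives $DIV/\delta_N=\min_jg_j+O(N^{-2})$. Hence, for $\varepsilon\ge1/N$,
$$\|e\|_\infty\le\varepsilon/2\ \Longrightarrow\ DIV\ge(1-\varepsilon)\delta_N\ \Longrightarrow\ \|e\|_1\le4\varepsilon\nu. \tag{1}$$

## 3. The time needed to approach the *B*-Pareto front

### 3.1. Reduction to local steps

Let $R_i$ be the set of solutions that S1 or S2 would allow to replace $x_i$. For interior $i$, let $J_i$ be the interval with endpoints $u_i$ and $u_i+\Delta_i$.

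**Lemma 2.** *There is $\zeta=CN^{-3}$ such that, for every admissible archive, the sets $R_i$ are disjoint and the following hold.*

*(a) Up to null sets, $R_0=\{\beta<\beta_0,\ d<d_0\}$ and $R_\nu=\{\alpha>\alpha_\nu,\ d<d_\nu\}$.*

*(b) Let $i$ be interior. Every element of $R_i$ has $d<d_i$ and position within $\zeta$ of $J_i$. Conversely, $R_i$ contains every solution with $d<d_i$ whose position lies in $J_i$ at distance more than $\zeta$ from its endpoints.*

*(c) The volume of $R_i\cap\{d\le d_i/2\}$ is at least $c\operatorname{vol}R_i$. For $i\ge1$ it is also at least $cN^{-k}d_i^{\,a+1}$.*

**Proof.** See Appendix A. □

Let $\mathcal A^{(0)}$ be quasi-uniform. The *reduced process* has the same start and receives the same candidates as the algorithm. If exactly one candidate of a generation has $d\le\eta$, and it lies in some $R_i$, then it replaces $x_i$. We call this a *step at $i$*. Otherwise nothing happens.

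The process is stopped at generation $t_*=\lfloor\exp(N^{9/4})\rfloor$, after $\lfloor N^{7/2}\rfloor$ steps, or on becoming inadmissible, whichever comes first. Let $K(t)$ be its number of steps up to generation $t$.

A candidate has $d\le\eta$ with probability $O(N^{-6})$. In each generation, the solution inserted by a step therefore has a sub-probability density $\asymp N$ on each $R_i$. For interior $i$, put
$$v_i=(i/N)^kd_i^{\,a}.$$
On $R_i$ we have $\beta\asymp i/N$. By (A2), the density is thus $\asymp1$ in the coordinates $u$ and $v=(i/N)^kd^{\,a}$.

Call an interior index *active* if $|\Delta_i|\ge N^{-5/2}$. Call a step at an active index *central* if the new position is in the middle third of $J_i$. Lemma 2(b) gives two estimates for a single generation and an interior index $i$.

- **(P1)** The value of $v_i$ produced by a step at $i$ lies below the old value and has sub-probability density at most $C(|\Delta_i|+\zeta)$.
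- **(P2)** If $i$ is active, a central step at $i$ occurs with probability at least $cv_i|\Delta_i|$.

In particular, a step at an active index is central with conditional probability at least $c$. Steps at $0$ and $\nu$ do not change $e$.

**Lemma 3.** *Let $\psi$ have a Lipschitz derivative with $0\le m\le\psi''\le4$ almost everywhere. A step at an interior index $i$ raises $\psi(e_i)+\psi(e_{i+1})$ by at most $4\zeta(|\Delta_i|+\zeta)$. A central step lowers it by at least $2m\Delta_i^2/9$.*

**Proof.** If $u_i$ moves by $\xi$, the pair becomes $(e_i+\xi,e_{i+1}-\xi)$. The change is
$$-\int_0^\xi\!\int_0^{\Delta_i-\xi}\psi''(e_i+\sigma+\tau)\,d\tau\,d\sigma ,$$
which equals $-\xi(\Delta_i-\xi)$ times a number in $[m,4]$. By Lemma 2(b), $\xi$ is within $\zeta$ of the interval between $0$ and $\Delta_i$. For a central step, $\xi(\Delta_i-\xi)\ge2\Delta_i^2/9$. □

We also need a standard exponential estimate.

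**Lemma 4.** *Let $w_s\in[0,1]$ be predictable and $I_s\in\{0,1\}$ adapted to a filtration $(\mathcal G_s)$. Suppose $\mathbf P\{I_s=1\mid\mathcal G_{s-1}\}\ge c_0$ whenever $w_s>0$. Then, for any $r>0$, with probability at least $1-\exp(-r)$,*
$$\sum_{s\le K}w_s\le\frac2{c_0}\Big(r+\sum_{s\le K}w_sI_s\Big)\quad\text{for all }K.$$

**Proof.** We have $\mathbf E[\exp(-w_sI_s)\mid\mathcal G_{s-1}]\le\exp(-c_0w_s/2)$. Hence $\exp\sum_{s\le K}(c_0w_s/2-w_sI_s)$ is a nonnegative supermartingale, and the maximal inequality applies. □

In our applications $s$ counts steps. The $\sigma$-field $\mathcal G_{s-1}$ contains the time and index of step $s$ and the history before its generation. Let $\omega_s$ be the value of $|\Delta_i|$ just before step $s$ if that step is at an interior index $i$, and zero otherwise. Put $Q=\sum_je_j^2$.

**Lemma 5.** *With probability at least $1-\exp(-N)$, the reduced process stays admissible and*
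$$\sum_s\omega_s^2\le CN,\qquad \sum_s\zeta(\omega_s+\zeta)\le CN^{-3/4}. \tag{2}$$

**Proof.** Initially $Q\le N$. By Lemma 3, its increases total at most $C\zeta N^{7/2}\le CN^{1/2}$. Hence the sum of $\omega_s^2$ over central steps is at most $CN$. Lemma 4 with $r=N$ extends this bound to all steps at active indices. The other steps contribute at most $N^{7/2-5}$. This proves the first estimate, and the second follows by Cauchy–Schwarz.

Now apply Lemma 3 to $\psi(y)=(|y|-\frac14)_+^2$. The sum $\sum_j\psi(e_j)$ starts at zero and never exceeds $CN^{-3/4}$, so $\|e\|_\infty\le0.3$ throughout. Lemma 2 preserves the other conditions of admissibility. □

**Lemma 6.** *With probability $1-O(1/N)$, for all $1\le t\le t_*$, every candidate of generation $t$ has $d^{\,a}\ge N^{-5}/t$, and*
$$K(t)\le CN\log(Nt). \tag{3}$$

**Proof.** The first assertion fails with probability at most $\sum_{t\le t_*}CN^{-4}/t=O(N^{-7/4})$. When it holds, each $d_i$ can be halved at most $C\log(Nt)$ times by generation $t$. By Lemma 2(c), a step at $i$ at least halves $d_i$ with conditional probability at least $c$. Apply Lemma 4 with $r=2\log N$ to the steps at each index, and sum over the indices. □

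**Lemma 7.** *With probability $1-O(1/N)$, the archive of the algorithm equals the reduced process until the latter is stopped.*

**Proof.** See Appendix B. □

Let $\mathcal E$ be the intersection of the events in Lemmas 5–7, so that $\mathbf P(\mathcal E)=1-O(1/N)$. On $\mathcal E$ we have $K(t_*)\le CN^{13/4}$. The reduced process therefore runs until $t_*$ and agrees with the algorithm throughout.

### 3.2. The lower bound

**Proposition 1.** *Let the start be tilted. With probability $1-O(1/N)$, for every $\varepsilon\in[1/N,10^{-3}]$, the reduced process does not reach $\|e\|_1\le4\varepsilon\nu$ in fewer than $cN^3\log(1/\varepsilon)$ steps.*

**Proof.** We work on the event of Lemma 5.

*1. The gaps stay nearly ordered.* Define
$$V=\frac1\nu\sum_{j<l}(e_j-e_l)_+^2 .$$
Initially $V=0$. The terms of $V$ involving $e_i$ or $e_{i+1}$ sum to $\psi_i(e_i)+\psi_i(e_{i+1})+(e_i-e_{i+1})_+^2/\nu$, where
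$$\psi_i(y)=\frac1\nu\sum_{j<i}(e_j-y)_+^2+\frac1\nu\sum_{l>i+1}(y-e_l)_+^2 .$$
We have $0\le\psi_i''\le2$, and $\psi_i$ is unchanged by a step at $i$. If step $s$ is at $i$, it raises the term $(e_i-e_{i+1})_+^2/\nu$ by at most $(\omega_s+2\zeta)^2/\nu$. Lemma 3 and (2) now give $V\le C$ at all times.

*2. Uneven gaps displace the middle members.* Call $i$ *middle* if $\nu/3\le i\le2\nu/3$. Fix such an $i$ and put $S=\sum_{j\le i<l}|e_l-e_j|$. Let $m_-$ and $m_+$ be the means of $(e_j)_{j\le i}$ and $(e_l)_{l>i}$. They have opposite signs or both vanish. By convexity, $S$ is at least each of
$$i\sum_{l>i}|e_l-m_-|,\qquad(\nu-i)\sum_{j\le i}|e_j-m_+|,\qquad i(\nu-i)\big(|m_-|+|m_+|\big).$$
The triangle inequality then gives $\|e\|_1\le3S/\min\{i,\nu-i\}\le9S/\nu$. By Cauchy–Schwarz,
$$\nu(i-u_i)=\sum_{j\le i<l}(e_l-e_j)=S-2\sum_{j\le i<l}(e_j-e_l)_+\ge S-\nu\sqrt{\nu V}.$$
Since also $i-u_i=-\sum_{j\le i}e_j$, we obtain
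$$\tfrac19\|e\|_1-C\sqrt N\ \le\ i-u_i\ \le\ \tfrac12\|e\|_1. \tag{4}$$

*3. A phase requires much movement.* Let $\tau_p$ be the number of steps after which $\|e\|_1\le10^{-p}\nu$ first holds. Fix $p\ge1$ with $\mu=10^{-p}\ge N^{-1/3}$. Phase $p$ consists of the steps $\tau_p<s\le\tau_{p+1}$. Write $\sum'$ for sums over its steps at middle indices.

A step changes $\|e\|_1$ by less than $2$, so $\|e\|_1\ge\mu\nu-2$ at $\tau_p$. If the phase is completed, (4) shows that every middle member has moved by at least $\mu\nu/20$. Step $s$ moves a member by at most $\omega_s+\zeta$, and $\zeta N^{7/2}\le CN^{1/2}$. Therefore
$${\sum}'\omega_s\ge c\mu N^2. \tag{5}$$

*4. A phase has little energy available in the middle.* A step raises $\|e\|_1$ by at most $2\zeta$, so $\|e\|_1\le2\mu\nu$ throughout the phase. At most $\nu/6$ indices then have $|e_j|\ge12\mu$. For middle $i$, each of the ranges $j<i$ and $j>i+1$ thus contains at least $\nu/7$ indices with $|e_j|<12\mu$. Hence $\psi_i''(y)\ge2/7$ for $|y|>12\mu$.

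Let $\phi$ be the even $C^1$ function with $\phi(y)=y^2$ for $|y|\le12\mu$ and $\phi''=0$ elsewhere. Then $0\le\phi(y)\le24\mu|y|$. For middle $i$ we have $(\phi+\psi_i)''\ge2/7$ almost everywhere on the line.

Consider $\Phi=V+\sum_j\phi(e_j)\ge0$. At $\tau_p$ it is at most $24\mu^2\nu+C$. Apply Lemma 3 to $\phi+\psi_i$ at each step. The error terms total at most $C$, as in part 1. Apart from these, $\Phi$ does not increase, and a central step at a middle index lowers it by at least $c\omega_s^2$.

The central steps therefore contribute at most $C(\mu^2N+1)$ to $\sum'\omega_s^2$. By Lemma 4 with $r=N^{1/3}\le\mu^2N$, except with probability $\exp(-N^{1/3})$,
$${\sum}'\omega_s^2\le C\mu^2N. \tag{6}$$

*5. Counting.* By (5), (6) and Cauchy–Schwarz, a completed phase contains at least $cN^3$ steps. A union bound covers all $O(\log N)$ phases. For $1/N\le\varepsilon\le10^{-3}$, every $p\ge1$ with $10^{-p}\ge\varepsilon^{1/3}$ satisfies both $10^{-p}\ge N^{-1/3}$ and $10^{-p-1}\ge4\varepsilon$. There are at least $\frac16\log_{10}(1/\varepsilon)$ such $p$, and all these phases must be completed. □

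**Theorem 1.** *Assume (A1)–(A3), let $N$ be large, and let $\mathcal A^{(0)}$ be quasi-uniform. With probability $1-O(1/N)$ the following hold.*

*(a) For all $1\le t\le\exp(N^{9/4})$,*
$$\frac1N\sum_i\big|u_i^{(t)}-u_i^{(0)}\big|\le C\sqrt{\log(Nt)} .$$

*(b) If $\mathcal A^{(0)}$ is tilted, then $T_\varepsilon\ge\varepsilon^{-cN^2}$ for every $\varepsilon\in[1/N,10^{-3}]$.*

**Proof.** On $\mathcal E$, the total displacement up to generation $t$ is at most $\sum_{s\le K(t)}(\omega_s+\zeta)\le C\sqrt{NK(t)}$. With (3), this gives (a).

For (b), there is nothing to prove if $T_\varepsilon>t_*$. Otherwise (1), Proposition 1 and (3) give
$$cN^3\log(1/\varepsilon)\le K(T_\varepsilon)\le CN\log(NT_\varepsilon).\qquad\square$$

By (a), in polynomially many generations the average member of any quasi-uniform archive moves only $O(\sqrt{\log N})$ spacings.

### 3.3. The upper bound

A member with very small $d_i$ hardly ever moves, and it blocks the exchange of length between the gaps on its two sides. The potential in the next proof measures such obstacles against the elapsed time.

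**Theorem 2.** *Assume (A1)–(A3) and fix $\rho\in(0,1)$. There is a constant $C_\rho$ such that, for large $N$, every quasi-uniform $\mathcal A^{(0)}$ and every $\varepsilon\in[1/N,10^{-3}]$,*
$$\mathbf P\big\{T_\varepsilon\le\varepsilon^{-C_\rho N^2}\big\}\ge1-\rho .$$

**Proof.** We analyse the reduced process. All indices $i$ are interior.

*1. Phases.* Put $\sigma_p=2^{-p}$, and let $P$ be the least integer with $\sigma_P\le\varepsilon/2$. Let $t_p$ be the first generation at which $\|e\|_\infty\le\sigma_p$ or the process is stopped. Thus $t_0=0$.

Fix $1\le p\le P$ and suppose $t_{p-1}\le t<t_p$. Since $\sum e_j=0$, we have $\sum_i|\Delta_i|>\sigma_p\ge1/(4N)$. Inactive indices contribute at most $N^{-3/2}$, so
$$\sum_{i\text{ active}}|\Delta_i|\ge\sigma_p/2. \tag{7}$$

At $t_{p-1}$ we have $Q\le4N\sigma_p^2$. By Lemma 3, steps at inactive indices raise $Q$ by at most $CN^{7/2}\zeta N^{-5/2}\le CN^{-2}$ over the whole run. By Lemma 3, (P1) and (P2), the expected change of $Q$ in one generation due to active indices is at most
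$$-c\sum_{i\text{ active}}v_i|\Delta_i|^3. \tag{8}$$

*2. The potential.* Let $\theta=\sigma_p/(2N)\ge1/(8N^2)$. Let $z\ge1$ be the value of $1/(\theta\min_iv_i)$ at $t_{p-1}$, and define the clock $z_t=z+t-t_{p-1}$. For a small constant $\lambda\in(0,1)$, put
$$X_i=\frac{|\Delta_i|}\theta,\qquad Y_i=\max\Big\{1,\frac1{z_t\theta v_i}\Big\},\qquad \Psi=\frac Q{\theta^2}+\lambda\sum_iY_i^{2/3}.$$
At $t_{p-1}$ all $Y_i=1$, so $\Psi\le CN^3$. We set aside the changes of $Q/\theta^2$ due to inactive indices, whose increases total at most $CN^2$. Three contributions to the drift remain.

- By (8) and $\theta v_i\ge1/(z_tY_i)$, each active index contributes at most $-cX_i^3/(z_tY_i)$ to the drift of $Q/\theta^2$.
- Advancing the clock lowers $Y_i^{2/3}$ by at least $(Y_i^{2/3}-2)/(3z_t)$. Indeed, if $Y_i\ge2$, then $Y_i$ is multiplied by $z_t/(z_t+1)$. Otherwise the stated amount is negative.
- A step at $i$ can raise $Y_i^{2/3}$ only if the new value $v$ of $v_i$ is below $1/(z_t\theta Y_i)$. By (P1), the expected increase is at most
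$$C(|\Delta_i|+\zeta)\int_0^{1/(z_t\theta Y_i)}(z_t\theta v)^{-2/3}\,dv\le\frac C{z_t}\big(X_iY_i^{-1/3}+1\big).$$

Inactive indices have $X_i\le1$. The drift, multiplied by $z_t$, is therefore at most
$$\sum_{i\text{ active}}\Big(-c\frac{X_i^3}{Y_i}+C\lambda\frac{X_i}{Y_i^{1/3}}-\frac\lambda3Y_i^{2/3}\Big)+C\lambda N,$$
with constants independent of $\lambda$. Young's inequality bounds the middle term by $\frac c2X_i^3/Y_i+C\lambda^{3/2}$. Moreover,
$$\frac{X^3}Y+\lambda Y^{2/3}\ge\Big(\frac{X^3}Y\Big)^{2/5}\big(\lambda Y^{2/3}\big)^{3/5}=\lambda^{3/5}X^{6/5}.$$
By (7), the sum of $X_i$ over active indices is at least $N$. By Hölder's inequality, so is the sum of $X_i^{6/5}$. The drift is thus at most $-(c\lambda^{3/5}-C\lambda)N/z_t$. We fix $\lambda$ so small that this is at most $-cN/z_t$.

*3. Duration.* Optional stopping at the bounded time $t_p$ gives $\mathbf E\sum_{t_{p-1}\le t<t_p}1/z_t\le CN^2$. Hence
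$$\Gamma_p=\log\Big(1+\frac{t_p-t_{p-1}}z\Big)\quad\text{satisfies}\quad\mathbf E\,\Gamma_p\le CN^2 .$$

Put $\bar t_p=\max\{t_p,\exp(aN)\}$. On $\mathcal E$, Definition 2 and Lemma 6 give $z\le N^C\bar t_{p-1}$. Therefore $\log\bar t_p\le\log\bar t_{p-1}+C\log N+\Gamma_p$.

Sum over $p$ and apply Markov's inequality to $\sum_p\Gamma_p$. With probability at least $1-\rho$, the event $\mathcal E$ holds and $\log\bar t_P\le C_\rho N^2\log(1/\varepsilon)<\log t_*$. The process has then not been stopped at $t_P$, and (1) gives $T_\varepsilon\le t_P$. □

### 3.4. Comparisons with other ways of selecting

#### 3.4.1. Comparison with guessing and with storing all candidates

For $\varepsilon\ge1/N$, each of the $N$ sets $\{d\le\eta,\ |u-i|\le\varepsilon/8\}$ has volume at least $N^{-C}$. One point from each gives $DIV\ge(1-\varepsilon)\delta_N$. Drawing whole archives uniformly at random therefore succeeds within $\exp(O(N\log N))$ expected trials.

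For the same reason, the candidates of polynomially many generations contain such an archive with high probability. The delay in Theorem 1 is due to selection.

#### 3.4.2. Comparison with a fixed tolerance

**Theorem 3.** *Assume (A1)–(A3) with $k<2$, and fix $\rho\in(0,1)$. For interior members, replace the condition $d(x')<d(x)$ in S2 by $d(x')\le\eta$. Then, for large $N$, every quasi-uniform start and every $\varepsilon\in[1/N,10^{-3}]$, with probability at least $1-\rho$,*
$$T_\varepsilon\le C_\rho N^{ab+3}/\varepsilon,$$
*and all members have $d\le\eta$ until that time.*

**Proof.** The proofs of disjointness and of Lemma 2(a),(b) apply with $d\le\eta$ in place of $d<d_i$ for interior $i$. Put $v_i=(i/N)^k\eta^a$. A step at $i$ has probability at most $Cv_i(|\Delta_i|+\zeta)$, and (P2) holds. Lemma 5 and (8) follow as before.

The first part of Appendix B is unchanged. S3 succeeds with probability at most $(C(N\eta)^a)^N$ per generation, which is negligible over polynomially many generations. It thus suffices to treat the reduced process.

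Use the phases of Theorem 2, and put $G=\sum_{i\text{ active}}(i/N)^k|\Delta_i|^3$. Since $k<2$, we have $\sum_i(i/N)^{-k/2}\le CN$. Hölder's inequality and (7) give $G\ge c\sigma_p^3/N^2$.

In one generation, active indices lower $Q$ by at least $c\eta^aG$ in expectation. By Hölder's inequality again, the probability of any step is at most
$$C\eta^a\big(N^{2/3}G^{1/3}+N^{-3/2}\big)\le C\eta^aG\,N^2/\sigma_p^2 .$$
The phase starts with $Q\le4N\sigma_p^2$, and inactive indices add at most $CN^{-2}$. Its expected duration is therefore at most $C\eta^{-a}N^3/\sigma_p$, and its expected number of steps is at most $CN^3$.

Sum over $p$ and use Markov's inequality. The limit of $\lfloor N^{7/2}\rfloor$ steps is reached before completion with probability $o(1)$, and the stated time bound follows. □

## 4. Discussions

The bounds are tight in the worst case over quasi-uniform starts. The earlier stage of a run, in which members can jump to distant gaps, is not analysed here.

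For an archive drawn uniformly at random, Theorem 1 gives only a tail bound. Moving each interior position of the example after Definition 2 by at most $0.1/\nu$ leaves it tilted. By (A2), a random archive is thus tilted with probability at least $N^{-CN}$, and so $\mathbf P\{T_\varepsilon\ge\varepsilon^{-cN^2}\}\ge N^{-CN}$. Whether a typical random start is equally slow remains open.

The convergence theorem of [3, Theorem 2] has not been used. As stated, it needs an additional hypothesis: for $F(x)=(x,1-x)$ on $[0,1]$ we have $d\equiv0$, so the archive never changes. Its proof appeals to the positive probability of moving all members at once to a neighbourhood of a *B*-Pareto set. That probability shrinks with $D$. In our setting, with high probability, S3 does not succeed even once in $\exp(N^{9/4})$ generations.

The results are asymptotic in $N$ for a fixed problem. They do not cover $\varepsilon<1/N$, three or more objectives, or variation operators whose densities concentrate without bound during the run. In particular, they make no prediction about the experiments in [3], which use $N=50$ and candidates from NSGA-II.

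## 5. Conclusions

On ZDT1 and the other problems satisfying (A1) and (A2), with mutations satisfying (A3), a tilted archive needs $\Omega(N^3\log(1/\varepsilon))$ replacements to reach accuracy $\varepsilon\in[1/N,10^{-3}]$. Requiring each replacement to improve fitness allows only $O(N\log(Nt))$ of them in $t$ generations. The resulting lower bound $\varepsilon^{-\Omega(N^2)}$ is matched, up to the constant in the exponent, by an upper bound for every quasi-uniform start. When $k<2$, a fixed tolerance achieves the same spacing in polynomial time.

## Appendix A. Proof of Lemma 2

The function $\beta$ is strictly increasing in $y_1$, and $\alpha$ is strictly decreasing in $y_2$. Hence $x'$ weakly dominates $x$ exactly when $[\alpha(x'),\beta(x')]\subseteq[\alpha(x),\beta(x)]$. In particular, every element of $R_i$ has $d<d_i\le\eta$. Two comparable solutions with $d\le\eta$ differ in position by $O(N^{-3})$.

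Say that $x$ is *left of* $x'$ if $\alpha(x)<\alpha(x')$ and $\beta(x)<\beta(x')$. Comparing coordinates gives the following fact.

**(G)** If $x$ is left of $x'$ and $x'$ is left of $x''$, then $\|F(x)-F(x'')\|_2$ exceeds both $\|F(x)-F(x')\|_2$ and $\|F(x')-F(x'')\|_2$.

The members of an admissible archive are ordered from left to right, at mutual distances exceeding $0.69\ell$.

*(b)* Let $\kappa_i$ be the curvature at position $u_i$. Since the front is $C^3$, two solutions with $d\le\eta$ and positions $u,u'\in[u_{i-1},u_{i+1}]$ are at distance
$$\ell\big(\chi(|u-u'|)+O(N^{-3})\big),\qquad\chi(s)=s-\kappa_i^2\ell^2s^3/24 .$$
Here $\chi'\ge\frac12$ on $[0,3]$.

A candidate with $d\le\eta$ and position outside $[u_{i-1},u_{i+1}]$ lies within $0.66\ell$ of a member other than $x_i$. It therefore fails the distance test for $x_i$. For a position $u$ inside this interval, (G) applied to the feet shows that the test has the form
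$$\min\{u-u_{i-1},\,u_{i+1}-u\}>\min\{g_i,g_{i+1}\}+O(N^{-3}).$$
Without the error term, this describes the interior of $J_i$. Dominance matters only within $O(N^{-3})$ of a member's position, and $u_i$ is an endpoint of $J_i$. This proves (b).

*(a)* Let $d(x')<d_0$. If $\beta(x')<\beta_0$, then $x'$ dominates $x_0$ or is left of it. In the second case no member dominates $x'$, and it passes the distance test by (G).

If $\beta(x')>\beta_0$, then $x_0$ is left of $x'$. Either $x'$ is left of $x_1$ and fails the test by (G), or it is within $0.66\ell$ of one of $x_1,\dots,x_\nu$ and fails again. The argument for $R_\nu$ is symmetric.

Since $J_i\subseteq[u_{i-1}+0.7,\,u_{i+1}-0.7]$, the sets $\{0\},J_1,\dots,J_{\nu-1},\{\nu\}$ are at mutual distance at least $0.1$. Hence the $R_i$ are disjoint.

*(c)* For $i=0$, use (a) and (A2). Let $i\ge1$ and $r=d_i$. Let $\beta^-$ and $\beta^+$ be the infimum and supremum of $\beta$ on $R_i\cup\{x_i\}$. We claim that $R_i$ contains every $x$ with $d(x)\le r/2$ and
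$$\beta(x)\in U:=(\beta_i-r/2,\ \beta_i)\cup(\beta^-+r,\ \beta^+-r).$$
In the first interval, $x$ dominates $x_i$. Suppose $\beta(x)$ lies in the second and $x$ does not dominate $x_i$. Since $d(x)<d_i$, one of $x$ and $x_i$ is left of the other.

If $x_i$ is left of $x$, choose $x'\in R_i$ with $\beta(x')>\beta(x)+r$. Then $x$ is left of $x'$. So $x'$ does not dominate $x_i$, and it must pass the distance test. By (G), $x$ is farther than $x_i$ from every $x_j$ with $j<i$, and farther than $x'$ from every $x_j$ with $j>i$. Thus $x$ passes the test, and no member dominates it.

If $x$ is left of $x_i$, choose $x'\in R_i$ with $\beta(x')<\beta(x)-r$ and argue symmetrically. This proves the claim.

The length of $U$ is at least $\max\{r/2,\ \beta^+-\beta^--2r\}\ge(\beta^+-\beta^-)/5$. Also $R_i\subseteq\{\beta^-\le\beta\le\beta^+,\ d<r\}$, and $\beta\asymp i/N$ on this range. Both volume bounds follow from (A2). □

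## Appendix B. Proof of Lemma 7

*1. S1 and S2.* Suppose the two archives agree at the start of a generation. If no candidate lies in $\bigcup R_i$, neither S1 nor S2 changes anything. If one does, and it is the only candidate with $d\le\eta$, then no other candidate dominates it and no other can be accepted. In both cases the processes agree.

In the remaining case, one candidate lies in $\bigcup R_i$ and another has $d\le\eta$. Let $\pi$ be the conditional expected number of candidates in $\bigcup R_i$. This case has conditional probability at most $CN\eta^a\pi$, while a step has conditional probability at least $\pi/2$. The expected number of such generations is therefore at most $CN\eta^aN^{7/2}=O(N^{-3/2})$.

*2. S3.* Success requires all $N$ mutants to have $d<N\max_id_i$. Put $q=aN$. While the processes agree, the conditional probability of success is at most $(CN^a)^N\sum_id_i^{\,q}$, with $d_i$ taken at the start of the generation. We bound the sum of these quantities over the generations of the reduced process.

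For $i\ge1$, Lemma 2(c) shows that $d_i^{\,q-a-1}$ decreases in expectation by at least $cN^{-k}d_i^{\,q}$ per generation. Hence
$$\mathbf E\sum_td_i^{\,q}\le CN^k\eta^{q-a-1}.$$

For $i=0$, the current member is replaced with probability at least $c\beta_0^{k+1}d_0^{\,a}$ per generation. Its expected contribution to $\sum_td_0^{\,q}$ is thus at most $CW$, where $W=d_0^{\,q-a}\beta_0^{-k-1}$.

At a replacement, let $\sigma$ and $r$ be the ratios of the new to the old values of $\beta_0$ and $d_0$. By Lemma 2(a), they have joint density at most $C\sigma^kr^{a-1}$ on $(0,1)^2$. The new value $W'$ therefore satisfies
$$\mathbf E\sqrt{W'/W}\le C\int_0^1\sigma^{(k-1)/2}\,d\sigma\int_0^1r^{a-1+(q-a)/2}\,dr\le\tfrac12 .$$
Initially $W\le\eta^{q-a}\exp((k+1)N)$. Summing over successive occupants, with subadditivity and concavity of the square root, gives
$$\mathbf E\Big(\sum_td_0^{\,q}\Big)^{1/2}\le C\big(\eta^{q-a}\exp((k+1)N)\big)^{1/2}.$$

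By Markov's inequality, with probability $1-O(1/N)$,
$$(CN^a)^N\sum_t\sum_id_i^{\,q}\le N^C\big(CN^a\eta^a\big)^N\le1/N .$$
The probability that S3 causes the first disagreement while the partial sum is still at most $1/N$ is itself at most $1/N$. Together with part 1, this proves the lemma. □

## References

[1] Y. Alghouass, B. Doerr, M.S. Krejca, M. Lagmah, Proven approximation guarantees in multi-objective optimization: SPEA2 beats NSGA-II, arXiv:2505.01323.

[2] Y. Chen, X. Zou, Runtime analysis of a multi-objective evolutionary algorithm for obtaining finite approximations of Pareto fronts, Information Sciences 262 (2014) 62–77.

[3] Y. Chen, X. Zou, W. Xie, Convergence of multi-objective evolutionary algorithms to a uniformly distributed representation of the Pareto front, Information Sciences 181 (2011) 3336–3355.

[4] J. Hájek, A. Szöllös, J. Šístek, A new mechanism for maintaining diversity of Pareto archive in multiobjective optimization, arXiv:1003.5998.

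[5] J. He, X. Yao, A study of drift analysis for estimating computation time of evolutionary algorithms, Natural Computing 3 (2004) 21–35.

[6] R.V. Kohn, F. Otto, Upper bounds on coarsening rates, Communications in Mathematical Physics 229 (2002) 375–395.

[7] M. Laumanns, L. Thiele, K. Deb, E. Zitzler, Combining convergence and diversity in evolutionary multiobjective optimization, Evolutionary Computation 10 (2002) 263–282.

[8] M. Li, M. López-Ibáñez, X. Yao, Multi-objective archiving, arXiv:2303.09685.

[9] A. Olshevsky, J.N. Tsitsiklis, A lower bound for distributed averaging algorithms, arXiv:1003.5941.

[10] A. Rényi, Théorie des éléments saillants d'une suite d'observations, in: Colloquium on Combinatorial Methods in Probability Theory, Aarhus, 1962.

[11] J. Tu, W. Zheng, B. Doerr, The NSGA-II struggles to approximate Pareto fronts beyond two objectives, arXiv:2612.46421.

[12] E. Zitzler, K. Deb, L. Thiele, Comparison of multiobjective evolutionary algorithms: empirical results, Evolutionary Computation 8 (2000) 173–195.
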